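# Near-Optimal Moat Packings in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A packing of disks and moats proves a lower bound on the length of every perfect matching. We give a randomized algorithm which, with high probability, finds a nested packing worth at least $1-\varepsilon$ times the optimum. For fixed $\varepsilon$, its expected running time is $n\log^{O(1)}n$ for $n$ points in a Euclidean space of fixed dimension, and $n^2\log^{O(1)}n$ for an arbitrary metric. For $T$-joins in a graph with $m$ edges it is $O(m^{1+\gamma})$, for every fixed $\gamma>0$. The same bounds hold for the undirected cut relaxations of the Steiner forest problem and of the traveling salesman problem on a subset of the nodes. We also show that a given nested packing in the plane can be enlarged to a maximal one in time $O(n\log^2 n)$. This answers a question of Jünger and Pulleyblank up to one logarithmic factor.

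**Key Words.** Matching, Moat packing, $T$-cuts, Steiner forest, Uncrossing.

## 1. Introduction

Let $G=(V,E)$ be a connected graph on $n$ nodes, with edge lengths $c_e>0$ and shortest path distances $d_{uv}$. Let $T_1,\dots,T_r\subseteq V$ be sets of even cardinality. A set $S\subseteq V$ is *active* if $|S\cap T_i|$ is odd for some $i$. It *separates* $u$ and $v$ if it contains exactly one of them. A *moat packing* assigns widths $y_S\ge0$ to the active sets so that

$$(1.1)\qquad \sum_{S\text{ separates }u,v}y_S\le d_{uv}\qquad\text{for all }u,v\in V.$$

The left side is the *load* of the pair $uv$. Loads satisfy the triangle inequality, so it is enough that every edge $e$ has load at most $c_e$. The *value* of the packing is $\mathrm{val}(y)=\sum_S y_S$. The packing is *nested* if any two sets of positive width are disjoint or comparable.

The dual linear program asks for a *fractional cover*. This assigns numbers $x_{uv}\ge0$ to pairs of nodes so that the pairs separated by any active set have total at least one. Its *cost* is $d(x)=\sum d_{uv}x_{uv}$. We write $\tau$ for the common optimum of the two programs.

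For $r=1$, $\tau$ is the minimum length of a $T_1$-join (Edmonds and Johnson, 1973). If in addition $T_1=V$, it is the minimum length of a perfect matching in the metric $d$. If the $T_i$ are pairs, we obtain the undirected cut relaxation of the Steiner forest problem. If these pairs connect a given set of cities, then $2\tau$ is the Held–Karp bound for a tour through them (see Goemans and Bertsimas, 1993).

Jünger and Pulleyblank (1995) showed that a nested packing for points in the plane can be drawn as nonoverlapping disks and moats. They proposed that a fast matching heuristic be accompanied by an equally fast packing heuristic, so that every solution carries its own quality guarantee. Their packing is read off from Kruskal's algorithm. On uniform random points it certified an excess of at most about 22%, for matchings whose estimated true excess was about 6%. They left open how to improve the bound efficiently. In particular, they asked whether a given packing can be made maximal in time such as $O(n\log n)$.

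The method of Goemans and Williamson (1995) finds a packing of value at least $\tau/2$. Cole *et al.* (2001) implemented it in nearly linear time with an arbitrarily small further loss. Better packings for matching come from blossom algorithms. Up to logarithmic factors, these need time $m\sqrt n$ on graphs with polynomially bounded integer lengths (Gabow and Tarjan, 1991) and $n^{3/2}$ in the plane (Varadarajan, 1998). The nearly linear Euclidean approximation schemes of Arora (1998) and Varadarajan and Agarwal (1999) return a matching, but no packing for the original distances. The linear time scheme of Duan and Pettie (2014) concerns maximum weight. The recent algorithms of OpenAI (2026) and Li *et al.* (2026) concern maximum cardinality.

For the Steiner forest relaxation, Garg and Khandekar (2002) gave an approximation scheme whose time bound is at least quadratic. When every nonempty proper subset is active, Chekuri and Quanrud (2017) obtain a near-optimal packing in nearly linear time, but it need not be nested. We know of no earlier method that finds near-optimal packings for matchings, $T$-joins, or Steiner forests in close to linear time.

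Our main result, Theorem 5.2, is such a method. It returns a nested packing $y$ and a fractional cover $x$ with $d(x)\le(1+\varepsilon)\mathrm{val}(y)$, with high probability. Thus the guarantee attached to any heuristic matching can be brought within a factor $1+\varepsilon$ of its true ratio to the optimum.

In Section 2 we find many minimum odd cuts of a multigraph at once. In Section 3 we turn a family of cuts into a nested one with little loss. In Section 4 we combine the two procedures to obtain an error of $\varepsilon$ times the length of a spanning tree. In Section 5 we convert this to a relative error. Section 6, which is independent of the others, treats maximal packings. The powers of $\log m$ and $1/\varepsilon$ in the main algorithm are large, and we have not implemented it. It does not round the cover to an integral solution.

Throughout, $m$ bounds both $|E|$ and $\sum|T_i|$. We assume that $\varepsilon$ is small and, enlarging $m$ if necessary, that $m\ge1/\varepsilon$. We write $\tilde O(t)$ for $t(\varepsilon^{-1}\log m)^{O(1)}$. "With high probability" means with failure probability at most $m^{-C}$, for any chosen constant $C$. In both conventions $m$ refers to the original input, even inside a subroutine. Operations on real numbers, including rounding, exponentials, logarithms, and random draws, take constant time.

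To test activity, give each $T_i$ a random string of $O(\log m)$ bits, and give each node the sum modulo 2 of the strings of the sets containing it. The strings of an inactive set sum to zero. With high probability, those of a given active set do not. We analyze the algorithm with exact tests. It makes polynomially many, so with high probability the strings produce the same run.

## 2. Packing Minimum Odd Cuts

Let $H$ be a connected multigraph on a node set $N$, with some nodes of odd degree. Let $\deg(S)$ be the number of edges leaving $S$, and call $S$ *odd* if $\deg(S)$ is odd. The *level* $j$ of $H$ is the least degree of an odd set. A set of degree $j$ is *tight*.

We are also given a connected graph $E_0$ on $N$ with positive integer *prices* $a_e$. To *buy* an edge of $E_0$ is to add two copies of it to $H$. This does not change which sets are odd. Let $\mathrm{vol}(S)$ count the ends in $S$ of edges of $H$ and $E_0$.

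Our aim is to raise the level by buying edges, and to justify their price by exhibiting tight sets. A *batch* is a multiset $\mathcal B$ of tight sets together with a set $Z\subseteq E_0$ such that

$$(2.1)\qquad a(Z)\le|\mathcal B|,\quad\text{and each }e\in E_0\text{ leaves at most }4a_e\text{ members of }\mathcal B.$$

A *core* is a minimal tight set. For a core $C$, a *$C$-set* is a tight set containing $C$ and no other core. The *halo* of $C$ is the union of all $C$-sets. Let $p$ be the number of cores.

Raising connectivity one level at a time goes back to Williamson *et al.* (1995), and halos are standard in network design (see Fakcharoenphol and Laekhanukit, 2012). Part (b) of the next lemma is a known fact, used for isolating cuts by He *et al.* (2024). The difficulty here is to be fast although even sets may have degree far below $j$. We begin with two preliminary facts.

LEMMA 2.1.

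(a) *A tight set contains or avoids each core. In particular, cores are disjoint.*

(b) *Let $A_1,A_2,A_3$ be tight. If the part of each $A_i$ outside the other two has degree at least $j$, then $A_1\cap A_2\cap A_3=\varnothing$.*

(c) *No node lies in three halos.*

PROOF. Let $A$ and $B$ be tight. If $A\cap B$ is odd, so is $A\cup B$, and both are tight by submodularity. Otherwise the same argument applies to $A$ and the complement of $B$. Hence

$$(2.2)\qquad A\cap B\text{ and }A\cup B\text{ are tight, or }A\setminus B\text{ and }B\setminus A\text{ are tight.}$$

Taking $A$ to be a core gives (a).

For (b), consider the three parts in the statement and the triple intersection. These four sets are disjoint. An edge leaving one of them leaves some $A_i$, and an edge joining two of them leaves two of the $A_i$. So their degrees sum to at most $3j$. The triple intersection therefore has degree zero, and it is empty because $H$ is connected.

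If $A$ and $B$ are $C$-sets, then $A\setminus B$ contains no core. By (2.2) and (a), $A\cup B$ is a $C$-set, and hence so is the halo. If instead $B$ is a $C'$-set with $C'\ne C$, then $A\cap B$ contains no core, so $A\setminus B$ is a $C$-set. Applying this twice shows that any three halos satisfy the hypothesis of (b). □

We use the partial Gomory–Hu tree of Hariharan *et al.* (2007); see also Bhalgat *et al.* (2007). Given $J$, identify all nodes that are joined by more than $J$ edge-disjoint paths. In expected time $\tilde O(J^3\mathrm{vol}(N))$ one finds these classes and a tree $\Gamma$ on them, such that deleting any tree edge gives a minimum cut of $H$ between its ends. The *weight* of the edge is the size of this cut.

Up to complementation, any union $S$ of classes is the symmetric difference of sides of the tree edges leaving it. So $S$ is odd exactly when an odd number of these edges have odd weight. As in Padberg and Rao (1982), it follows that $\Gamma$ reveals the level whenever the level is at most $J$.

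LEMMA 2.2. *Given $j$, in expected time $\tilde O(j^3\mathrm{vol}(N))$ we can identify some nodes that no tight set separates, and find a set $Q$ of at most $4p$ nodes, with the following property. For every tight $S$, some $t\in Q\cap S$ and $t'\in Q\setminus S$ are joined by $j$ edge-disjoint paths in the resulting multigraph.*

PROOF. Construct $\Gamma$ with $J=j$. Call its edges of weight $j$ *links*. All other weights are even, so

$$(2.3)\qquad\text{every tight set is left by an odd number of links.}$$

Deleting the links divides $\Gamma$ into *pieces*. A piece is *plain* if it meets exactly two links and contains no tight set.

Let a piece $P$ meet exactly the links $uv$ and $u'v'$, with $u,u'\in P$. By (2.3), a tight subset of $P$ contains $u$ or $u'$. Every subset of $P$ containing one of these has degree at least $j$. So $P$ is plain exactly when the maximum flows from $u$ to $N\setminus P$ and from $u'$ to $N\setminus P$ both exceed $j$. This is tested in time $O(j\,\mathrm{vol}(P))$.

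We claim that if $P$ is plain, then no tight set $S$ separates $u$ and $u'$. Suppose one does. Let $X\ni v$ and $X'\ni v'$ be the sides of the two links away from $P$. Both are tight. By (2.2), one of $S\setminus X$ and $(N\setminus S)\setminus X$ is tight, so we may assume $S\cap X=\varnothing$. Now $S\setminus X'$ lies in $P$ and is not tight. Hence $S\cup X'$ is tight. This set contains $X'$, avoids $X$, and contains exactly one of $u,u'$. It is therefore left by both of $uv,u'v'$ or by neither, and by no other link. This contradicts (2.3).

Identify $u$ with $u'$ in every plain piece. The links now form paths whose inner nodes lie in plain pieces and whose ends do not. Let $Q$ be the set of these ends. The two ends of a path are $j$-edge-connected, since this relation is transitive. By (2.3), every tight set separates the ends of some path.

A nonplain piece meeting one or two links contains a core, so there are at most $p$ such pieces. Pieces meeting three or more links are fewer than pieces meeting one. Thus there are fewer than $2p$ nonplain pieces and fewer than $2p$ paths. □

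The following procedure isolates nodes by random sampling, as in Li and Panigrahi (2020). It keeps each search short by stopping at random nodes, as in Forster *et al.* (2020).

**Procedure COVER**

1. Apply Lemma 2.2, and let $\nu=32\,\mathrm{vol}(N)/|Q|$. Perform Steps 2 and 3 independently $\Theta(\log m)$ times, each time forming one batch.
2. Put each node $v$ into a set $R$ independently, with probability
$$\pi_v=\min\Big\{1,\ \frac{\mathrm{vol}(v)}{4\nu}+\frac{[v\in Q]}{128}\Big\}.$$
3. Treat each $t\in Q\cap R$ separately, as follows.
   - Try to send $j$ units of flow in $H$ from $t$ to $R\setminus\{t\}$ by augmenting paths. If this fails, skip $t$.
   - Run Dijkstra's algorithm from $t$, with length zero on the residual arcs and length $a_e$ on the edges of $E_0$. Stop when the first node of $R\setminus\{t\}$ leaves the queue, say at distance $\Delta$.
   - Add to $Z$ the $E_0$-edges of the shortest path found. For $i=0,\dots,\Delta-1$, add to $\mathcal B$ the set of nodes at distance at most $i$.
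4. Buy the edges of all the sets $Z$.

The members of a batch are stored by means of the distance labels.

THEOREM 2.3. *COVER runs in expected time $\tilde O(j^3\mathrm{vol}(N))$, and its batches satisfy (2.1). With high probability, at most $3p/4$ minimal sets of degree $j$ remain afterward.*

PROOF. A set added for $t$ contains no other node of $R$, and no residual arc leaves it. Its degree therefore equals the flow value $j$. The price of the path equals the number $\Delta$ of these sets, and an edge $e\in E_0$ leaves at most $a_e$ of them. If $t$ was not skipped, every set meeting $R$ only in $t$ has degree at least $j$. By Lemma 2.1(b), each node lies in sets of at most two sources. This proves (2.1).

For each source we make at most $j+1$ searches, each ending at the first other node of $R$ that it takes from its queue. Reveal whether a node is in $R$ only when it is first taken. At most $j+1$ revealed nodes are in $R$, so the sum of $\pi_v$ over the revealed nodes has expectation at most $j+1$. A revealed node whose edges are scanned has $\pi_v<1$, and hence $\mathrm{vol}(v)\le4\nu\pi_v$. So the expected time for $t$ is $\tilde O(j^2\nu+j\,\mathrm{vol}(t))$. Summing over $Q$ gives the time bound.

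Call a core *good* if its halo $U$ satisfies $\mathrm{vol}(U)\le\nu$ and $|U\cap Q|\le32$. By Lemma 2.1(c) and $|Q|\le4p$, each condition fails for at most $p/4$ cores.

Let $C$ be good, let $S$ be a $C$-set, and take $t,t'$ from Lemma 2.2. Since $\sum_{v\in U}\pi_v\le\frac12$, with probability at least $2^{-15}$ the set $R$ contains $t$, $t'$, and no other node of $U$. There are only polynomially many triples $(C,t,t')$. With high probability, this event occurs for each of them in some repetition.

When it occurs, $t$ is not skipped and its flow saturates every edge leaving $S$. The shortest path must then leave $S$ by an edge of $E_0$, and this edge is bought.

Thus no $C$-set of a good core keeps degree $j$. The minimal sets that keep degree $j$ are disjoint, and each contains either a core that is not good or at least two cores. Their number is at most $p/2+p/4$. □

Hence $O(\log m)$ calls of COVER raise the level, with high probability.

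## 3. Nesting the Moats

Sets from different batches may cross. They can be uncrossed exactly in polynomial time (see Karzanov, 1996). We obtain nearly linear time by choosing the steps at random and discarding sets that become complicated.

Let $F$ be a spanning tree on $N$. The *complexity* of a set is the number of edges of $F$ leaving it. A set of complexity at most $k$ is stored by listing these edges. In a preorder of $F$ it is a union of $O(k)$ intervals. With prefix sums of the random strings, Boolean operations and activity tests on such sets take time $(k\log m)^{O(1)}$. We say that $X$ *splits* $S$ if it separates two nodes of $S$.

LEMMA 3.1. *Let $S$ and $X$ be active. After replacing $X$ by its complement if necessary, $S\cap X$ and $S\cup X$ are active. Together they separate no pair more often than $S$ and $X$ do.*

PROOF. Activity is preserved by complementation, and by adding or removing an inactive set. If $S\cap X$ is inactive, then $S\setminus X$ and $X\setminus S$ are active. The same holds if the complement of $S\cup X$ is inactive, as we see by removing it from the complements of $X$ and $S$. In either case we complement $X$. The last assertion is submodularity. □

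**Procedure NEST**

Input: A multiset, the *pool*, of $M$ active sets of complexity at most $k$.

Output: A nested multiset of active sets of complexity at most $k$.

1. If the pool is empty, stop. Otherwise remove a set $S$ from it.
2. Call an edge of $F$ *busy* if both its ends are in $S$ and it leaves some member of the pool. If there are busy edges, choose one uniformly at random, let $X$ be a member that it leaves, and go to Step 4.
3. Look for a member $X$ that splits $S$. If there is none, output $S$ and go to Step 1.
4. Complement $X$ if Lemma 3.1 requires it, and replace the pair $(S,X)$ by $(S\cap X,S\cup X)$. Discard each of these whose complexity exceeds $k$. Go to Step 1 if $S$ was discarded, and to Step 2 otherwise.

THEOREM 3.2. *For polynomially bounded $M$, NEST runs in time $(M+|N|)(k\log m)^{O(1)}$ and returns a nested multiset, with high probability. It increases the load of no pair. Each discarded set lowers the total complexity by more than $k$.*

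PROOF. The last two assertions follow from Lemma 3.1. When $S$ is output, no member of the pool splits it. All later sets are Boolean combinations of these members, so each contains or avoids $S$. Hence the output is nested.

We bound the number of steps spent on one set taken in Step 1. During these steps $S$ only shrinks. An edge with both ends in the new $S$ leaves neither the old nor the new $X$. So the busy edges are always those initially busy edges that still have both ends in $S$.

Suppose there are now $b$ busy edges. Fix a set $S^*$ of complexity at most $k$ that contains both ends of more than $b/2$ of them. As long as $S^*\subseteq S$, each step chooses one of these edges with probability more than $\frac12$, and then $S^*\subseteq S$ fails. There are at most $2|N|^k$ choices for $S^*$. With high probability, after $O(k\log m)$ steps $S$ is none of them. So either $S$ has been discarded or the number of busy edges has halved. Step 2 therefore succeeds $O(k\log^2m)$ times.

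Once there are no busy edges, no member splits a component of $F[S]$. There are at most $k$ components, and each further step removes at least one.

For Step 2, keep for each tree edge the list of members that it leaves. Keep the edges with nonempty lists in a search tree, in preorder of their lower ends. Sampling then takes $O(k)$ range queries.

For Step 3, it suffices to compare representatives of the components of $F[S]$. So we must find a member separating two given nodes $u,v$. Number the places in the pool, and give each place a random string of $O(\log m)$ bits. For each dyadic range of places, store the endpoints of the members' intervals in a search tree, labeled with these strings. A prefix sum at $u$ gives the sum modulo 2 of the strings of the members containing $u$. Comparing $u$ with $v$ and descending through the ranges finds the first separating member, if there is one. The correct answer does not depend on the strings, so a union bound applies to all queries. An update takes time $O(k\log^2m)$. □

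The inclusion forest of the output is built within the same time. Take the sets in order of output, and let each overwrite the intervals of the earlier sets that it contains.

## 4. A Guarantee Relative to a Spanning Tree

In this section we are given a connected graph and a set $N$ of *terminals* containing all the $T_i$. The size of this instance is $m_0$, and we write $n=|N|$. Packings and covers refer only to subsets and pairs of $N$. We assume the following.

(4.1) We know a tree $F$ on $N$ and a number $L\ge\sum_{uv\in F}d_{uv}$.

(4.2) Any two terminals $u,v$ are joined by a path of length at most $(1+\varepsilon)d_{uv}$ on which consecutive terminals are at most $h$ edges apart.

If all nodes are terminals, we may take $h=1$.

We use exponential weights on the constraints, as in Plotkin *et al.* (1995). In each iteration we draw a multigraph from these weights and raise its level with COVER. Small batches allow us to raise the level cheaply, which gives a cheap cover. The first large batch is added to the packing. Only $\tilde O(h)$ large batches will be needed.

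*The prices.* Let $\rho=\varepsilon L/n$. We use the neighborhood covers of Awerbuch *et al.* (1998). For any $D$, they give in time $\tilde O(m_0)$ a family of node sets of diameter at most $\sigma D$, where $\sigma=O(\log m)$, such that any two nodes at distance at most $D$ share a set.

Take $D=2^i\rho/\sigma$ for $i=0,1,\dots$, until $D\ge L$. Join the terminals of each set by a star whose edges have price $2^i$. These edges form $E_0$. The ends of an edge $e$ are at distance at most $\rho a_e$.

Contract the edges of price one. They have a spanning forest $F_0$ of length at most $n\rho=\varepsilon L$. Replace $F$ by a spanning tree of its image. From now on we pack only sets that respect this contraction.

Terminals $u,v$ that remain distinct have $d_{uv}>\rho/\sigma$, and they are joined in $E_0$ at price at most $4\sigma d_{uv}/\rho$. By (2.1),

$$(4.3)\qquad\text{a batch separates }u\text{ and }v\text{ at most }16\sigma d_{uv}/\rho\text{ times.}$$

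Every member of a batch is left by an edge of $F$, so a batch has at most $16\sigma n/\varepsilon$ members.

*The constraints.* Let $D$ run through the values $(1+\varepsilon)^i\rho/\sigma$, $i\ge0$, until $D\ge2L$. For each $D$, round all edge lengths up to multiples of $\varepsilon D/h$. Take all walks between terminals whose rounded length is at most $(1+\varepsilon)D$, and give each such walk $P$ the *nominal length* $\ell_P=(1+\varepsilon)D$. This is at least the distance between its ends. Let $\mathcal W$ be the disjoint union of these families. Each walk has $O(h/\varepsilon)$ edges, so $\ln|\mathcal W|=\tilde O(h)$.

For a multiset $Y$ of sets, let $Y(P)$ count the members separating the ends of $P$. Put

$$\eta=\frac{\varepsilon}{16\sigma},\qquad w_P=\exp\big(\eta\rho\,Y(P)/\ell_P\big),\qquad \Phi=\sum_{P\in\mathcal W}w_P .$$

The family $\mathcal W$ is too large to list. We can nevertheless sample from it, provided $Y$ is nested.

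LEMMA 4.1. *Let $Y$ be nested and given by its inclusion forest. In time $\tilde O(hm_0)$ we can compute $\Phi'$ with $\Phi\le\Phi'\le q\Phi$, where $q=O(\log m)$, and, with high probability, $\hat\Phi$ with $\Phi\le\hat\Phi\le(1+\varepsilon)\Phi$. For $\Lambda\ge1$, in further expected time $\tilde O(h\Lambda n)$, we can draw a multiset of walks whose multiplicities are independent Poisson variables with means*

$$z_P=\frac{\Lambda L\,w_P}{\hat\Phi\,\ell_P}.$$

PROOF. The number of members separating $u$ and $v$ is a distance in a tree with $O(n)$ edges. As shown by Linial *et al.* (1995), such a distance equals $\max_i(\varphi_i(u)-\varphi_i(v))$ for $q=O(\log m)$ functions $\varphi_i$. To construct them, divide the tree into two subtrees that share one node and have at most two thirds of the edges each. Take the signed distance from that node, and its negative. Then recurse, gluing the functions of the two subtrees so that they agree at the shared node.

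For a walk $P$ from $u$ to $v$, let $\theta=\eta\rho/\ell_P$ and

$$w'_P=\sum_i e^{\theta\varphi_i(u)}e^{-\theta\varphi_i(v)}.$$

Then $w_P\le w'_P\le qw_P$. Fix $D$ and $i$, and measure the rounded lengths $\tilde c_e$ in units of $\varepsilon D/h$. Let $f(v,s)$ be the sum of the values of $e^{-\theta\varphi_i}$ at the last node, over all walks from $v$ to a terminal with rounded length at most $s$. Then $f(v,s)=0$ for $s<0$, and otherwise

$$f(v,s)=[v\in N]\,e^{-\theta\varphi_i(v)}+\sum_{e=vv'}f(v',s-\tilde c_e).$$

These tables give $\Phi'=\sum w'_P$. With partial sums stored, they let us draw a walk with probability proportional to $w'_P$, or to $w'_P/\ell_P$, in time $\tilde O(h)$.

Keep a drawn walk with probability $w_P/w'_P$. For the first distribution the acceptance rate is $\Phi/\Phi'\ge1/q$, and $\tilde O(1)$ draws estimate it. For the second, a suitable Poisson number of draws gives the required multiset. Its expected size is $\sum z_P\le\Lambda L\sigma/\rho=\Lambda\sigma n/\varepsilon$. □

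Choose a large constant $C$ and set

$$\mu=\lceil C\varepsilon^{-1}\log m\rceil,\qquad \Lambda=\mu/\varepsilon,\qquad J=\Lambda/\varepsilon,\qquad k=\lceil\varepsilon^{-3}\rceil .$$

Let $b=\tilde O(h)$ be an upper bound on $\ln(q|\mathcal W|)$. By Theorem 2.3, with high probability COVER raises the level beyond $J$ within $\beta=O(J\log^2m)$ batches. We declare failure if it does not. A batch is *large* if it has at least $n/\beta$ members.

**Algorithm PACK**

Input: An instance satisfying (4.1) and (4.2).

Output: A nested packing and a fractional cover on $N$.

1. Set $Y=\varnothing$ and $M=0$.
2. Draw walks as in Lemma 4.1. Regard each as an edge between its ends, and call the resulting multigraph $H_0$.
3. Perform $\lceil C\varepsilon^{-2}\log m\rceil$ independent *trials*, each as follows.
   - Let $T$ be the symmetric difference of a uniformly random subfamily of the $T_i$. Let $F_T$ consist of the edges of $F$ whose two sides each contain an odd number of nodes of $T$.
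   - Start with $H=2H_0+2\mu F+F_T$, and call COVER repeatedly.
   - Stop at the first large batch, without buying the edges of the current call. The *score* of the trial is the current level. If $H$ has no odd set, or its level exceeds $J$ before a large batch appears, stop with score $J$ and no batch.
4. Let $j$ be the least score. Let $\bar x$ be $2H_0+(2\mu+1)F$, plus two copies of every edge bought in any trial. Record $x=\bar x/j+F_0$. If no trial found a large batch, return $x$ and the zero packing.
5. Add a large batch of level $j$ to $Y$, and add its size to $M$. Replace $Y$ by the output of NEST. If $M<bn/(\eta\varepsilon^3)$, go to Step 2.
6. Compute $\kappa=\eta^{-1}\ln\Phi'$, and give each member of $Y$ width $\rho/((1+\varepsilon)^3\kappa)$. Return this packing, together with the cover recorded for the largest $j$.

THEOREM 4.2. *Under (4.1) and (4.2), PACK runs in expected time $\tilde O(h^{O(1)}m_0)$. With high probability it returns a nested packing $y$ and a fractional cover $x$ on $N$ with*

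$$d(x)\le\mathrm{val}(y)+O(\varepsilon)L.$$

PROOF. In a trial, $S$ is odd exactly when $|S\cap T|$ is odd. So all members of batches are active. Their complexity is at most $k_0=J/(2\mu)=\varepsilon^{-2}/2$, and their edges in $F$ can be listed from the distance labels. Each iteration adds at least $n/\beta$ to $M$. Hence there are $\tilde O(h)$ iterations, and $M=\tilde O(hn)$ throughout. The multigraphs have $\tilde O(n)$ edges with high probability. The time bound follows from Theorems 2.3 and 3.2 and Lemma 4.1.

*The covers.* At most $n^{k_0}$ cuts have complexity at most $k_0$. Each active one is odd in a given trial with probability $\frac12$. So, with high probability, each is odd in some trial. At the end of that trial its degree is at least $j$, and $\bar x$ contains that trial's multigraph.

A cut of larger complexity receives at least $J\ge j$ from $2\mu F$. A set that does not respect the contraction is left by an edge of $F_0$. Thus $x$ is a fractional cover.

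The total nominal length of $H_0$ has mean at most $\Lambda L$, and each walk contributes $O(L)$. By a Chernoff bound, it is at most $(1+\varepsilon)\Lambda L$ with high probability. By (2.1), the edges bought in one trial have price at most $\beta(n/\beta)=n$, and hence length at most $\varepsilon L$. The purchases of all trials and the copies of $F$ therefore contribute $O(\varepsilon)\Lambda L$. Thus

$$(4.4)\qquad d(x)\le(1+O(\varepsilon))\frac{2\Lambda L}{j}+\varepsilon L.$$

If the algorithm returns in Step 4, then $j=J$ and $d(x)=O(\varepsilon)L$, as required. Otherwise let $g=2\Lambda L/j$, for the largest $j$ that occurred. Every level is at least $2\mu$, so $g\le L/\varepsilon$.

*The sample.* We use a cut counting argument in the manner of Karger (1999). Let $z(S)$ be the sum of $z_P$ over the walks whose ends $S$ separates. The degree $H_0(S)$ of $S$ in $H_0$ is Poisson with mean $z(S)$. Hence

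$$\mathbf E\,e^{-\varepsilon H_0(S)}\le e^{-\varepsilon(1-\varepsilon)z(S)}.$$

If $S$ has complexity $t$, Markov's inequality gives

$$\Pr\big[H_0(S)+\mu t<(1-\varepsilon)z(S)\big]\le e^{-\varepsilon\mu t}.$$

There are at most $n^t$ cuts of complexity $t$, so with high probability this happens for no cut. Every member of a batch of level $j$ then satisfies $2(1-\varepsilon)z(S)\le j$. Equivalently, summing over the same walks,

$$(4.5)\qquad\sum_P\frac{w_P}{\Phi\,\ell_P}=\frac{\hat\Phi\,z(S)}{\Phi\,\Lambda L}\le\frac{1+O(\varepsilon)}{g}.$$

*The packing.* By (4.3), adding a batch $\mathcal B$ raises the exponent of each $w_P$ by at most $\varepsilon$. We have $e^s\le1+(1+\varepsilon)s$ for $0\le s\le\varepsilon$. With (4.5), this shows that $\ln\Phi$ grows by at most $(1+O(\varepsilon))\eta\rho|\mathcal B|/g$. NEST does not increase $\Phi$. At the end,

$$\eta\kappa\le b+(1+O(\varepsilon))\eta\rho M/g.$$

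The stopping rule gives $b\le\varepsilon^2\eta\rho M/L\le\varepsilon\eta\rho M/g$. Therefore $\kappa\le(1+O(\varepsilon))\rho M/g$.

Every $P\in\mathcal W$ satisfies $\rho Y(P)\le\kappa\ell_P$, because $w_P\le\Phi'$. Cut the path in (4.2) at its terminals. A part whose ends were contracted together has load zero. Any other part belongs to $\mathcal W$ with nominal length at most $(1+\varepsilon)^2$ times its length. Summing over the parts shows that the widths in Step 6 satisfy (1.1).

The total complexity ever added to $Y$ is at most $k_0M$. By Theorem 3.2, at most $k_0M/k\le\varepsilon M$ sets are discarded in the whole run. Thus $\mathrm{val}(y)\ge(1-O(\varepsilon))g$. Also $\mathrm{val}(y)\le L$, since every active set is left by an edge of $F$. Together with (4.4), this proves the theorem. □

Taking $N=V$, we obtain in time $\tilde O(m)$, on any graph, a nested packing whose error is at most $\varepsilon$ times the length of a minimum spanning tree. For the Held–Karp bound on all nodes, this length is at most $2\tau$, so the error is already a relative one.

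## 5. Near-Optimal Quality Guarantees

For matchings, a spanning tree can be far longer than $\tau$. We therefore divide the terminals into well-separated groups with short trees, in the spirit of Bateni *et al.* (2011). We apply PACK to each group. The moats of a large group may sweep over smaller groups, so we then grow all moats again in $G$, slightly narrower.

Assume that some set is active. The algorithm of Cole *et al.* (2001) finds, in time $\tilde O(m)$, a spanning forest of $G$ whose components are inactive and whose length $W$ is at most $3\tau$. The nodes met by its edges are our terminals. Its nontrivial components are the initial *groups*.

The *weight* of an initial group is its length plus $W/n$, and weights add when groups are merged. The total weight is at most $2W$. Put

$$s_i=2^{i+1}W/n,\qquad I=\lceil\log_22n\rceil+1,\qquad K=4+2I/\varepsilon .$$

For $i=0,\dots,I-1$, consider the groups of weight at least $s_i/2$. Merge them until no two are within distance $Ks_i$. For each merger, record a *connector*: a new edge between two terminals, standing for a path of length at most $Ks_i$. One stage needs one shortest path computation from all these terminals, followed by Kruskal's algorithm (Mehlhorn, 1988).

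A final group $A$ has *class* $i$ if its weight $w_A$ lies in $[s_i/2,s_i)$. Such a group is complete after stage $i$. Every final group of class at least $i$ is a union of groups that took part in that stage. Hence

(5.1) a group of class $i$ is at distance more than $Ks_i$ from every other group of class at least $i$.

At most $4W/s_i$ groups take part in stage $i$, so its connectors have total length at most $4KW$. The forest edges and connectors form a tree on each group $A$, and the lengths $L_A$ of these trees satisfy

$$(5.2)\qquad\sum_AL_A\le(1+4KI)W.$$

Each group is inactive, so the sets $T_i\cap A$ define an instance on $A$. Suppose we have, for every $A$, a nested packing $y^A$ of subsets of $A$ that satisfies (1.1) for pairs in $A$.

We maintain a partition of $V$ into *clusters*, initially singletons. To *grow* a cluster is to increase its width continuously. Each end of an edge $e$ between two clusters calls for a check whenever the total width around that end has grown by another $\varepsilon c_e/2$. If the load of $e$ at a check is at least $(1-\varepsilon)c_e$, the two clusters are merged along $e$.

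Between two checks the load grows by at most $\varepsilon c_e$, so it never exceeds $c_e$. The merging edges form a forest, in which every past or present cluster is a subtree.

**Procedure REGROW**

Take the groups $A$ in order of nondecreasing class, and do the following for each.

1. Take the sets $S$ of $y^A$, subsets before supersets. In the *turn* of $S$, grow active clusters that meet $S$, one at a time, by a total of $(1-3\varepsilon)y^A_S$.
2. Grow active clusters that meet $A$ until none is left.

LEMMA 5.1. *In the turn of $S$ there is always an active cluster meeting $S$. REGROW runs in time $\tilde O(m)$ and produces a nested packing in $G$ of value at least $(1-3\varepsilon)\sum_A\mathrm{val}(y^A)$.*

PROOF. We prove the following by induction on the groups.

(5.3) The moats grown for $A$ have total width at most $w_A$. While $A$ is treated, every cluster meeting $A$ lies within distance $2w_A$ of $A$.

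By (5.1), these clusters then contain no terminal of a later group. So when we begin a group $A$, its terminals and all later terminals are singleton clusters. By Step 2, all other clusters are inactive.

At this moment let $c'_e$ be $(1-\varepsilon)c_e$ minus the load of $e$, or zero if this is negative. Let $d'$ be the corresponding distance. We claim that

$$(5.4)\qquad d'_{uv}\ge(1-2\varepsilon)d_{uv}\qquad\text{for }u\in A,\ v\in V.$$

Merging edges have $c'_e=0$. So we may choose a shortest $c'$-path $P$ that traverses each cluster at most once, along its tree. It crosses each existing moat at most twice.

Consider the earlier groups of class $i$ that have a moat meeting $P$, and choose one meeting point for each. By (5.1) and (5.3), these points and $u$ are pairwise more than $(K-4)s_i$ apart. So there are at most $c(P)/((K-4)s_i)$ such groups, and their moats have total width at most $c(P)/(K-4)$. Summing over the classes, the total load of the edges of $P$ is at most $2Ic(P)/(K-4)=\varepsilon c(P)$. This proves (5.4).

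Let $\omega(v)$ be the total width of the moats grown for $A$ that contain $v$. Every node $v$ of a cluster meeting $A$ has an *origin* $u\in A$ in the same cluster with

$$(5.5)\qquad d'_{uv}\le\omega(u)-\omega(v).$$

Indeed, a terminal of $A$ is its own origin, and growth preserves (5.5). When a cluster avoiding $A$ is absorbed along an edge $e$ at $v$, we have $c'_e\le\omega(v)$. Its nodes have $\omega=0$ and mutual $d'$-distance zero, so they may take the origin of $v$.

As long as no later terminal has been absorbed, a cluster $X$ meeting $A$ is active exactly when $X\cap A$ is. Each growing cluster is then left by an edge of the original forest on $A$, so the total width is at most $w_A$. By (5.4) and (5.5), every absorbed node is within distance $2w_A$ of $A$. Hence no later terminal is ever absorbed, and (5.3) holds.

Next we show that, in the turn of $S$, every cluster $X$ meeting $S$ has $X\cap A\subseteq S$. This is true when the turn starts, because earlier turns belong to subsets of $S$ or to sets disjoint from $S$. Suppose it first fails through a merger along an edge $e=vv'$, whose ends have origins $u\in S$ and $u'\in A\setminus S$. Then $c'_e\le\omega(v)+\omega(v')$, so (5.5) gives

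$$d'_{uu'}\le\omega(u)+\omega(u').$$

No set whose turn has begun contains both $u$ and $u'$. Hence, by (1.1) for $y^A$, the right side is at most $(1-3\varepsilon)d_{uu'}$. This contradicts (5.4). The clusters meeting $S$ thus partition the active set $S$, and one of them is active.

Each edge is checked $O(1/\varepsilon)$ times. The pending checks of a cluster are kept in a mergeable heap, and the widths around nodes in a union-find structure with offsets. The list of active clusters for $S$ is formed from the lists of its maximal subsets and its remaining terminals. □

THEOREM 5.2. *There is a randomized algorithm which, with high probability, returns a nested moat packing $y$ and a fractional cover $x$ such that*

$$\mathrm{val}(y)\le\tau\le d(x)\le(1+\varepsilon)\mathrm{val}(y).$$

*Its expected running time is as follows.*

(a) *For any graph and any fixed $\gamma>0$, it is $O(m^{1+\gamma}\varepsilon^{-C})$, where $C$ depends only on $\gamma$.*

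(b) *For a metric on $n$ points given by its distance matrix, it is $\tilde O(n^2+\sum|T_i|)$.*

(c) *For $n$ points in a Euclidean space of fixed dimension, it is $\tilde O(n+\sum|T_i|)$. Here the exponent of $1/\varepsilon$ depends on the dimension.*

PROOF. Form the groups, and let $\varepsilon'=\varepsilon/(KI)$. We apply PACK to each group with accuracy $\varepsilon'$.

For (a), let $G_A$ be the subgraph induced by the nodes within distance $w_A$ of $A$, together with the connectors of $A$. By (5.1), these graphs are disjoint within each class, so their total size is $\tilde O(m)$.

Add a hopset to $G_A$. By Cohen (2000) or Elkin and Neiman (2019), for a graph of size $m_0$ one can find, in expected time $\tilde O(m_0^{1+\gamma/2})$, additional edges that change no distance and have the following property. Any two nodes are joined by a path of at most $h=(\log m/\varepsilon')^{C'}$ edges, whose length is at most $1+\varepsilon'$ times their distance. Here $C'$ depends only on $\gamma$. Theorem 4.2 now gives $y^A$ and $x^A$.

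Distances in $G_A$ are at least those in $G$, so $x^A$ costs no more in $G$. For terminals at distance at most $w_A$ in $G$, the two distances agree. For the other pairs, (1.1) holds because $\mathrm{val}(y^A)\le w_A$: every active subset of $A$ is left by an original forest edge. Thus $y^A$ is a valid input for REGROW.

Let $y$ be the output of REGROW, and let $x=\sum_Ax^A$. Any active set meets some group in an active set, so $x$ is a fractional cover. By Theorem 4.2, Lemma 5.1, and (5.2),

$$d(x)\le\frac{\mathrm{val}(y)}{1-3\varepsilon}+O(\varepsilon)W.$$

Since $W\le3\tau\le3d(x)$, the claim follows after dividing $\varepsilon$ by a constant.

For (b), take $G$ to be complete and $G_A$ to be the complete graph on $A$. Then $h=1$, and no hopset is needed.

For (c), take $G$ to be a $(1+\varepsilon)$-spanner of the points. This is a graph whose distances exceed the Euclidean ones by at most that factor, and it can be built in time $\tilde O(n)$ (Callahan and Kosaraju, 1993). Let $G_A$ be such a spanner of $A$, so that again $h=1$. Divide each $y^A$ by $1+\varepsilon$ before REGROW, and divide its output by $1+\varepsilon$. The result is feasible for the Euclidean distances, and the estimates change only by factors $1+O(\varepsilon)$. □

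For matchings in the plane, the construction of Jünger and Pulleyblank (1995, Section 3) realizes the output as nonoverlapping disks and moats.

## 6. Maximal Packings in the Plane

We return to perfect matchings of points in the plane. A nested packing is given by a nested family of odd sets and their widths. We include all singletons in the family, with width zero if necessary. The packing is *maximal* if every set of the family separates some pair for which (1.1) holds with equality.

THEOREM 6.1. *Given a nested packing for $n$ points in the Euclidean plane, as an inclusion forest with widths, we can increase its widths so as to make it maximal in deterministic time $O(n\log^2n)$.*

PROOF. Add a root to the forest, and regard each set as the edge to its parent, with length equal to its width. This gives a tree with $O(n)$ edges and with the points at its leaves. The load of a pair is its tree distance $\lambda$.

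A recursive call receives a subtree and a list of *bounds* $\lambda(a,b)\le\xi$ on pairs of its nodes. While all widths outside the subtree stay fixed, (1.1) is equivalent to these bounds together with the constraints between points whose leaf edges are in the subtree. Each bound has the same slack as some original constraint whose tree path contains the path from $a$ to $b$.

If the subtree is a single edge, we lengthen it until a bound is met. Otherwise, divide it into subtrees $\Gamma_1$ and $\Gamma_2$ that share one node $o$ and have at most two thirds of the edges each. The list for $\Gamma_1$ consists of the following.

(i) The bounds with both ends in $\Gamma_1$.

(ii) For each bound with $a\in\Gamma_1$ and $b\in\Gamma_2$, the bound $\lambda(a,o)\le\xi-\lambda(o,b)$.

(iii) For each point $u$ of $\Gamma_1$, the bound $\lambda(u,o)\le\min_v(d_{uv}-\lambda(o,v))$, where $v$ ranges over the points of $\Gamma_2$.

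Keep only the strongest bound for each pair, and process $\Gamma_1$. Then form the list for $\Gamma_2$ in the same way, using the new widths, and process $\Gamma_2$.

Feasibility is preserved and widths only increase, so a constraint that holds with equality continues to do so. The final packing is therefore maximal.

Every bound has one end at one of the $O(\log n)$ dividing nodes of the enclosing calls. So a subtree with $t$ edges has $O(t\log n)$ bounds, which can be kept in an array. The minima in (iii) are found in time $O(t\log n)$ by point location in an additively weighted Voronoi diagram (Fortune, 1987). Each of the $O(\log n)$ levels of the recursion thus takes time $O(n\log n)$. □

Applying Theorem 6.1 after Theorem 5.2(c) gives a packing that is both maximal and near-optimal. We do not know whether the second logarithm in Theorem 6.1 can be removed. Nor do we know whether the factor $m^\gamma$ in Theorem 5.2(a), which comes only from the hopset, can be replaced by a power of $\log m$.
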